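# A Reciprocity Principle for Nondegenerate Mean-Field Systems on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the optimal control of mean-field stochastic differential equations on the torus. The drift and the diffusion depend on the state, on its law, and on a control from an arbitrary compact set. The dependence on the law is smooth and the diffusion is uniformly elliptic. In dimension at least two we also assume a Cordes condition and an initial law in $H^{-1}$. The maximum principle of Buckdahn, Li and Ma involves the measure derivatives $\partial_\mu$ and $\partial_y\partial_\mu$, but not $\partial_\mu^2$. We show that the first two obey a further necessary condition: an identity of Goh type between two independent particles, valid wherever the optimal action is not determined by the current state. It does not follow from the maximum principle. For a class of smooth, totally mixed extremals with two actions on the circle, it holds exactly when a quadratic penalty on the law can make the extremal optimal. As an application, we give explicit interactions which, however weak, force every optimal control to be a pure feedback. Optimal feedbacks then exist without convexity, in the weak sense if the diffusion is controlled.

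**Keywords** Stochastic control · McKean–Vlasov equation · Maximum principle · Goh condition · Feedback control

**Mathematics Subject Classification** 93E20 · 49N80 · 49K45 · 49J30

## 1 Introduction

Consider the controlled McKean–Vlasov equation

$$dX_t=b(t,X_t,\mathbb P_{X_t},u_t)\,dt+\sigma(t,X_t,\mathbb P_{X_t},u_t)\,dW_t,\qquad t\in[0,T],\tag{1.1}$$

and the cost

$$J(u)=\mathbb E\int_0^T f(t,X_t,\mathbb P_{X_t},u_t)\,dt+h(\mathbb P_{X_T}).\tag{1.2}$$

The control set $U$ need not be convex, and the coefficients are merely continuous in the control.

Buckdahn, Li and Ma [6] extended Peng's maximum principle [15] to such systems. They found that the derivatives $\partial_\mu$ and $\partial_y\partial_\mu$ of the coefficients enter the result, while $\partial_\mu^2$ drops out. Their second order variational equation also contains increments $\delta b_\mu$ and $\delta\sigma_\mu$, which record how a change of action alters a particle's sensitivity to the law. These terms are free of $\partial_\mu^2$, yet they end up in the remainder $R_\varepsilon$ of [6, (6.2)]. This suggests a question.

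*Is the maximum principle all that optimality says about $\partial_\mu$ and $\partial_y\partial_\mu$? Or is there a further condition on them, whose failure no choice of $\partial_\mu^2$ can repair?*

We show that there is such a condition, and that it is built from these discarded increments. We work on the torus $\mathbb T^d$, with $U$ compact, smooth dependence on the law, and uniformly elliptic diffusion. The paper [6] is written for $d=1$, and in that dimension we need nothing more than the usual Lipschitz conditions. For $d\ge2$ we add a Cordes condition and take the initial law in $H^{-1}$.

To describe the result, put $a=\frac12\sigma\sigma^{T}$ and
$$\mathcal H=f+b\cdot\nabla\varphi+a:D^2\varphi,$$
where $\varphi$ is the adjoint function. Suppose that at time $t$ an optimal control uses two actions $u,u'$ at the point $x$, and two actions $v,v'$ at the point $y$. Write $\delta_x$ and $\delta_y$ for the corresponding increments. We prove that, almost everywhere,

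$$\begin{aligned}&\delta_x\partial_\mu\mathcal H(x;y)\cdot\delta_y b(y)+\delta_x(\partial_y\partial_\mu\mathcal H)(x;y):\delta_y a(y)\\&\qquad=\delta_y\partial_\mu\mathcal H(y;x)\cdot\delta_x b(x)+\delta_y(\partial_y\partial_\mu\mathcal H)(y;x):\delta_x a(x).\end{aligned}\tag{1.3}$$

The left side is the rate at which switching at $y$ changes the incentive to switch at $x$. The identity says that this influence is reciprocal (Theorem 3.3).

Two further results show the strength of (1.3). First, consider smooth extremals on the circle that mix two actions everywhere, the two generators differing by an elliptic operator. For these, (1.3) is the only obstruction to achieving optimality by a quadratic penalty on the law (Theorem 3.5).

Second, (1.3) often cannot hold on any set of positive measure, and then it forbids mixing altogether (Theorem 3.7). For instance, let $d=1$, $b=u$, let $\sigma$ be uncontrolled, and let
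$$f=f_0(t,x,u)+f_1(t,x,\mu)+u\,(k*\mu)(x),\qquad k\in C^\infty(\mathbb T^1),\quad k''(0)\neq0 .$$
Under our standing assumptions an optimal control exists, and every optimal control is a function of $(t,X_t)$. This holds for every compact $U\subset\mathbb R$, with no convexity of $f_0$, and however small $k$ is.

We now recall earlier work. Spille and Stannat [18] give a new proof of the mean-field maximum principle, with a different second order adjoint equation, and treat common noise in [19]. First order conditions in terms of an adjoint function are well known, see [4]. Pfeiffer [16] and Höfer and Soner [11] show, for wide classes of problems, that an optimal control also solves a linearized classical problem.

The closest mean-field result we know is that of Guo and Xiong [10], for singular controls and uncontrolled diffusion. Their second order inequality contains the product $\delta\partial_\mu H\cdot\delta b$. It is averaged over the second particle, and is accompanied by an adjoint process that depends on $\partial_\mu^2$. In contrast, (1.3) is an equality, holds pointwise in both particles, allows a controlled diffusion, and does not involve $\partial^2_\mu$.

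The idea of testing optimality with small fast loops belongs to the theory of Goh's condition [9]. See [2, 8] for finite dimensional systems and [3] for Goh's transformation in infinite dimensions. Oscillating perturbations were used to prove bang-bang properties in [14], for a different problem. We are not aware of an earlier two-particle condition of this kind in mean-field control.

The difficulty is that an optimal feedback is only measurable, and sits in the leading coefficient of the Fokker–Planck equation. The expected gain from a loop of frequency $n$ is of order $1/n$, but we have no comparable bound on the errors at a given frequency. We therefore add the second order inequalities over all $n\le N$. The main terms grow like $\log N$, and we show that the errors add up to $o(\log N)$ (Proposition 5.2). This averaging is in the spirit of the Dixmier trace [7]. The $1/n$ spectral asymptotics of finite dimensional second variations are studied in [1].

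Section 2 collects the analytic tools. Section 3 formulates the problem and states the theorems. Section 4 treats the variational equation, Section 5 proves the main estimates, and Section 6 completes the proofs.

## 2 Preliminaries

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For $j\in\mathbb R$, let $H^j$ be the Sobolev space on $\mathbb T^d$ with norm $\|\psi\|_j=\|(1-\Delta)^{j/2}\psi\|_{L^2}$. The bracket $\langle\cdot,\cdot\rangle$ is the bilinear pairing of functions with distributions or measures. We identify a measure with its density, and write $L^2(H^j)$ for $L^2(0,T;H^j)$.

Fix $s>2+d/2$. Then $H^s\subset C^2$, and the inclusion $H^s\to H^2$ is Hilbert–Schmidt. The set $\mathcal P$ of probability measures on $\mathbb T^d$ is compact in $H^{-s}$, and $\|\cdot\|_{-s}$ metrizes weak convergence on it.

**Definition 2.1** A function $\Phi:\mathcal P\to\mathbb R$ is of class $\mathcal C_s(L)$ if for each $\mu\in\mathcal P$ there is $\Phi'(\mu;\cdot)\in H^s$ such that $|\Phi(\mu)|+\|\Phi'(\mu)\|_s\le L$ and
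$$|\Phi(\nu)-\Phi(\mu)-\langle\Phi'(\mu),\nu-\mu\rangle|\le L\|\nu-\mu\|_{-s}^2,\qquad\nu\in\mathcal P.\tag{2.1}$$

Such a function is Lipschitz for $\|\cdot\|_{-s}$, and $\Phi'(\mu)$ is unique up to an additive constant. The derivatives used in [6] are
$$\partial_\mu\Phi(\mu;y)=\nabla_y\Phi'(\mu;y),\qquad\partial_y\partial_\mu\Phi(\mu;y)=D_y^2\Phi'(\mu;y).$$
Examples are the $C^2$ functions of finitely many integrals $\int\psi\,d\mu^{\otimes j}$ with $\psi$ smooth.

Fix $\lambda>0$ and $\kappa\in[0,1)$. Let $\mathbb S$ be the convex set of symmetric matrices $a$ satisfying the Cordes condition
$$|a-\lambda I|\le\kappa\lambda,\tag{2.2}$$
where $|\cdot|$ is the Frobenius norm. When $d=1$, every compact subinterval of $(0,\infty)$ has this form. The use of such conditions for $L^2$ estimates is classical, see for example [17].

We work in the Hilbert space
$$\mathcal R=L^2(L^2)\cap H^1(0,T;H^{-2})\subset C([0,T];H^{-1}),$$
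and put $\mathcal R_0=\{r\in\mathcal R:r_0=0\}$.

**Lemma 2.2** *Let $A_t=\bar a:D^2+\bar b\cdot\nabla$, where $\bar a,\bar b$ are Borel functions of $(t,x)$, $\bar a$ takes values in $\mathbb S$, and $\bar b$ is bounded.*

*(i) For $r_0\in H^{-1}$ and $g\in L^2(H^{-2})$, the equation $\partial_tr=A^*r+g$ has a unique solution in $\mathcal R$ starting at $r_0$. It satisfies*
$$\|r_t\|_{-1}^2+\int_0^t\big(\|r_\tau\|_0^2+\|\partial_\tau r_\tau\|_{-2}^2\big)d\tau\le C\Big(\|r_0\|_{-1}^2+\int_0^t\|g_\tau\|_{-2}^2d\tau\Big),\tag{2.3}$$
*where $C$ depends only on $d,T,\lambda,\kappa$ and $\sup|\bar b|$.*

*(ii) If $g=0$ and $r_0\in\mathcal P\cap H^{-1}$, this solution takes values in $\mathcal P$. It is the only distributional solution in $C([0,T];\mathcal P)$ starting at $r_0$.*

*Proof* (i) Let $r\in L^2$ and $\psi=(1-\Delta)^{-1}r$. Since $\|D^2\psi\|_0=\|\Delta\psi\|_0$, condition (2.2) gives
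$$\langle A_t\psi,r\rangle\le-(1-\kappa)\lambda\|\Delta\psi\|_0^2+C\|\psi\|_2\|\psi\|_1\le-c\|r\|_0^2+C\|r\|_{-1}^2 .$$
So $-A_t^*$ is bounded and coercive, up to a multiple of the identity, for the triple $L^2\subset H^{-1}\subset H^{-2}$. J.-L. Lions' theorem [5, Theorem 10.9] gives existence and uniqueness. The energy identity and Gronwall's lemma give (2.3).

(ii) Mollify $\bar a$, $\bar b$ and $r_0$. The resulting classical solutions $r^j$ are probability densities. The difference $r^j-r$ solves the equation with the mollified operator $A^j$ and source $(A^j-A)^*r$. This source tends to $0$ in $L^2(H^{-2})$ by dominated convergence. By (2.3), $r^j\to r$ in $\mathcal R$, so $r_t\in\mathcal P$.

Now let $\mu\in C([0,T];\mathcal P)$ be a solution, and let $\eta_\epsilon$ be the heat kernel. Then $\mu^\epsilon=\eta_\epsilon*\mu$ lies in $\mathcal R$. It solves the equation with coefficients $\eta_\epsilon*(\bar a\mu)/\mu^\epsilon\in\mathbb S$ and $\eta_\epsilon*(\bar b\mu)/\mu^\epsilon$. By (2.3), $\mu^\epsilon$ is bounded in $\mathcal R$. Hence $\mu\in\mathcal R$, and (i) applies. □

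## 3 Problem Formulation

Let $W$ be a $d$-dimensional Brownian motion. As in [6], the filtration is the augmentation of $\mathcal F_0\vee\mathbb F^W$, with $\mathcal F_0$ independent of $W$. We assume that $\mathcal F_0$ carries $X_0$ and a uniform random variable independent of $X_0$.

Let $U$ be a compact metric space, and let $\mathcal U_{ad}$ be the set of progressively measurable $U$-valued processes. We minimize (1.2) over $\mathcal U_{ad}$. Equation (1.1) is read on $\mathbb T^d$, and $\sigma$ is a $d\times d$ matrix.

**Assumption 3.1** *The functions $b,\sigma,f$ are continuous on $[0,T]\times\mathbb T^d\times\mathcal P\times U$. The functions $b,\sigma$ are Lipschitz in $(x,\mu)$ for the Wasserstein distance, uniformly in $(t,u)$. The matrix $a=\frac12\sigma\sigma^T$ takes values in $\mathbb S$, and $\mu_0=\mathbb P_{X_0}$ belongs to $H^{-1}$.*

**Assumption 3.2** *For some $L$, the function $h$ is of class $\mathcal C_s(L)$, and so is $\phi(t,x,\cdot,u)$ for every entry $\phi$ of $b,a,f$ and all $(t,x,u)$. The map $(t,x,\mu,u)\mapsto\phi'(t,x,\mu,u;\cdot)\in H^s$ is continuous.*

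When $d=1$ every initial law belongs to $H^{-1}$, so $X_0$ may be deterministic.

**Randomized feedbacks.** Write
$$\mathcal L_t(\mu)\psi(x,u)=b(t,x,\mu,u)\cdot\nabla\psi(x)+a(t,x,\mu,u):D^2\psi(x).$$
A *randomized feedback* is a Borel probability kernel $\alpha(t,x,du)$. Its flow $\mu\in C([0,T];\mathcal P)$ starts at $\mu_0$ and solves, for all smooth $\psi$,
$$\frac d{dt}\langle\psi,\mu_t\rangle=\langle\mathcal L_t(\mu_t)\psi,m_t\rangle,\qquad m_t(dx,du)=\mu_t(dx)\,\alpha(t,x,du).\tag{3.1}$$
Its cost is
$$J(\alpha)=\int_0^T\langle f(t,\cdot,\mu_t,\cdot),m_t\rangle\,dt+h(\mu_T).$$
We call $\alpha$ *pure* if $\alpha(t,x,\cdot)$ is a Dirac mass for $\mu_t(dx)dt$-almost every $(t,x)$.

Each $u\in\mathcal U_{ad}$ induces a randomized feedback $\alpha^u$, the conditional law of $u_t$ given $X_t$. Proposition 4.1 shows that the flow is well defined, that an optimal randomized feedback exists, and that $\alpha^{u^*}$ is optimal whenever $u^*$ is.

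**Adjoint equation.** Fix a randomized feedback $\alpha^*$, with associated $\mu^*$ and $m^*$. Write $\mathcal L_t=\mathcal L_t(\mu_t^*)$. With all coefficients evaluated at $(t,\mu_t^*)$, put
$$\begin{aligned}\mathcal A_t\psi(y)&=\int_U\mathcal L_t\psi(y,u)\,\alpha^*(t,y,du),\\ \mathcal B_t\psi(y)&=\int\big[b'(x,u;y)\cdot\nabla\psi(x)+a'(x,u;y):D^2\psi(x)\big]\,m_t^*(dx,du),\\ F_t(y)&=\int_Uf(y,u)\,\alpha^*(t,y,du)+\int f'(x,u;y)\,m_t^*(dx,du).\end{aligned}$$
The adjoint equation is
$$\partial_t\varphi+(\mathcal A_t+\mathcal B_t)\varphi+F_t=0,\qquad\varphi_T=h'(\mu_T^*).$$
We understand it by transposition. With $\mathcal E=\partial_t-(\mathcal A+\mathcal B)^*$, we require that $\varphi\in L^2(H^2)$ and
$$\int_0^T\langle\varphi_t,(\mathcal Er)_t\rangle dt=\int_0^T\langle F_t,r_t\rangle dt+\langle h'(\mu_T^*),r_T\rangle\quad\text{for all }r\in\mathcal R_0.\tag{3.2}$$
By Lemma 4.2 there is exactly one such $\varphi$. We fix Borel versions of $\nabla\varphi$ and $D^2\varphi$.

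**The Hamiltonian.** Define
$$\mathcal H(t,x,\mu,u)=f(t,x,\mu,u)+\mathcal L_t(\mu)\varphi_t(x,u),$$
and the two-particle kernel
$$\gamma_t(x,u;y,v)=\partial_\mu\mathcal H(t,x,\mu_t^*,u;y)\cdot b(t,y,\mu_t^*,v)+\partial_y\partial_\mu\mathcal H(t,x,\mu_t^*,u;y):a(t,y,\mu_t^*,v).$$
Its double increment is
$$\Gamma_t(x,u,u';y,v,v')=\gamma_t(x,u;y,v)-\gamma_t(x,u';y,v)-\gamma_t(x,u;y,v')+\gamma_t(x,u';y,v').$$
Let $U^*(t,x)$ be the support of $\alpha^*(t,x,\cdot)$, that is, the set of actions in use at $(t,x)$.

**Theorem 3.3** (Reciprocity Principle) *Let Assumptions 3.1 and 3.2 hold. Let $\alpha^*$ be an optimal randomized feedback, for instance the one induced by an optimal $u^*\in\mathcal U_{ad}$. Then the following hold for almost every $t$.*

*(i) For $\mu_t^*$-almost every $x$,*
$$U^*(t,x)\subset\operatorname*{argmin}_{u\in U}\mathcal H(t,x,\mu_t^*,u).\tag{3.3}$$

*(ii) For $\mu_t^*\otimes\mu_t^*$-almost every $(x,y)$, all $u,u'\in U^*(t,x)$ and all $v,v'\in U^*(t,y)$,*
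$$\Gamma_t(x,u,u';y,v,v')=\Gamma_t(y,v,v';x,u,u').\tag{3.4}$$

*Remark 3.4* Part (i) is the familiar first order condition, and the new statement is (ii). The measure derivatives of $\mathcal H$ are, up to sign, those of the Hamiltonian of [6] evaluated at $p=-\nabla\varphi$ and $q=-D^2\varphi\,\sigma$. We make no claim for degenerate diffusions.

The next theorem is a converse in a restricted class. For $\Lambda\ge0$ set
$$J_\Lambda(\alpha)=J(\alpha)+\Lambda\Big(\int_0^T\|\mu_t-\mu_t^*\|_{-s}^2dt+\|\mu_T-\mu_T^*\|_{-s}^2\Big).$$
Along $\mu^*$, the penalty changes neither the coefficients nor their derivatives $\partial_\mu$ and $\partial_y\partial_\mu$. It changes only $\partial_\mu^2$.

**Theorem 3.5** (Sharpness) *Let Assumptions 3.1 and 3.2 hold, with $d=1$ and $U=\{u_0,u_1\}$. Let $\alpha^*$ satisfy (3.3), with $\mu_t^*(x)>0$ and $U^*(t,x)=U$ for almost every $(t,x)$. Assume that:*

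- *for $\phi=b,a,f$, the functions $\phi(t,x,\mu_t^*,u)$ and $\phi'(t,x,\mu_t^*,u;y)$ are $C^\infty$ in $(t,x,y)$;*
- *with $\delta\phi=\phi(t,x,\mu_t^*,u_1)-\phi(t,x,\mu_t^*,u_0)$, either $\delta a$ never vanishes, or $\delta a\equiv0$ and $\delta b$ never vanishes.*

*Then $\alpha^*$ is a global minimizer of $J_\Lambda$ for some $\Lambda\geq 0$ if and only if (3.4) holds almost everywhere.*

*Example 3.6* Let $d=1$, $U=\{-1,1\}$, $b=u$, $\sigma=\sqrt2$, $h=0$ and $f=u\,(k*\mu)(x)$, where $k$ is smooth with mean zero. Let $X_0$ be uniform. Take $u_t^*=\xi$, a fair $\mathcal F_0$-measurable sign independent of $X_0$.

Then $X_t^*$ is uniform and independent of $\xi$. Hence $\varphi=0$, $\mathcal H(t,x,\mu_t^*,u)=0$, and
$$\Gamma_t(x,1,-1;y,1,-1)=-4k'(x-y).$$
By Theorem 3.5, $u^*$ minimizes some $J_\Lambda$ if and only if $k$ is odd. On the other hand, for every $k$ and $\Lambda$, the adjoint equations for $(p,q)$ and $(P,Q)$ in [6] and [18] have zero data. The maximum principle therefore holds, with equality, and so it does not imply (3.4).

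The mechanism is visible for $k(x)=\cos2\pi x$. With $z_t=\mathbb Ee^{2\pi iX_t}$, the expected running cost is $\frac1{2\pi}\operatorname{Im}(\bar z_t\dot z_t)$, an area form. Moving $z_t$ at fixed speed around a circle of radius $\epsilon$ gains an amount of order $\epsilon$. A penalty of order $\epsilon^2$ cannot offset it.

In the last theorem, $b_0,a_0,f_1$ are functions of $(t,x,\mu)$, $f_0$ is a function of $(t,x,u)$, and $k\in C^\infty(\mathbb T^1)$.

**Theorem 3.7** (Pure feedbacks) *Let Assumptions 3.1 and 3.2 hold, together with one of the following conditions.*

*(a) $U$ is finite. For all $u\ne u'$, the increments $\delta b,\delta a$ between $u$ and $u'$ do not depend on $\mu$. For all $t,\mu$ and $u\neq u'$, the function*
$$G(x,y)=\partial_\mu\delta f(t,x,\mu;y)\cdot\delta b(t,y)+\partial_y\partial_\mu\delta f(t,x,\mu;y):\delta a(t,y)$$
*is $C^1$, and $(\nabla_xG)(x,x)\neq(\nabla_yG)(x,x)$ for almost every $x$.*

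*(b) $d=1$, $U\subset\mathbb R$ and $f=f_0+f_1+u\,(k*\mu)(x)$. Either $(b,a)=(b_0+u,a_0)$ and $k''(0)\ne0$, or $(b,a)=(b_0,a_0+u)$ and $k'''(0)\neq0$.*

*(c) $d=1$, $U\subset\mathbb R$, $b=b_0+u\,V\big((k*\mu)(x)\big)$, $a=a_0$ and $f=f_0+f_1$. Here $V$ is smooth with $V>0$ and $V'<0$, $f_0$ is strictly increasing in $u$, and $k$ is even with $k''(0)\ne0$.*

*Then every optimal randomized feedback is pure. In particular, every optimal $u^*\in\mathcal U_{ad}$ has the form $u_t^*=\hat u(t,X_t^*)$, $dt\otimes d\mathbb P$-almost everywhere.*

*Moreover, there is a Borel feedback $\hat u$ for which (1.1) has a weak solution with cost $\inf_{\mathcal U_{ad}}J$. If $\sigma$ does not depend on the control, this infimum is attained in $\mathcal U_{ad}$.*

*Remark 3.8* Case (c) describes motion under congestion: effort $u$ is costly, and produces less speed where the density is high.

The conclusion can fail without the interaction. Take $d=1$, $b=u\in\{-1,1\}$, $\sigma=\sqrt2$, $X_0=0$, $h=0$ and $f=\|\mu-\nu_t\|_{-s}^2$, where $\nu$ is the heat flow from $\delta_0$. Uniform mixing has cost $0$. A pure feedback of cost $0$ would satisfy $\partial_x(\hat u\,\nu_t)=0$, so $\nu_t=|\hat u\,\nu_t|$ would be constant, which is false. Now add $\epsilon u\int\cos2\pi(x-y)\,\mu(dy)$ to $f$, with any $\epsilon\neq0$. By (b), all optimal randomized feedbacks become pure.

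## 4 Variational Equations

From now on Assumptions 3.1 and 3.2 are in force. The first proposition is of a standard kind (compare [13]), and we include the proof in our setting.

**Proposition 4.1** *(i) Every randomized feedback has a unique flow, and these flows form a bounded subset of $\mathcal R$. If $\alpha,\tilde\alpha$ have flows $\mu,\tilde\mu$, then*
$$\|\tilde\mu-\mu\|_{\mathcal R}\le C\|e\mu\|_{L^2(L^2)},\qquad e(t,x)=\Big|\int_U(b,a)(t,x,\mu_t,u)\,(\tilde\alpha-\alpha)(t,x,du)\Big|.\tag{4.1}$$

*(ii) $J(\alpha^u)=J(u)$ for all $u\in\mathcal U_{ad}$. The minimum of $J(\alpha)$ is attained and equals $\inf_{\mathcal U_{ad}}J$.*

*Proof* (i) Freeze a flow $\nu$ in the coefficients of (3.1). By Lemma 2.2, the resulting linear equation has a unique $\mathcal P$-valued solution. Uniformly in $\nu$ and $\alpha$, this solution is bounded in $\mathcal R$ and is Lipschitz from $[0,T]$ to $H^{-s}$. It therefore lies in a fixed compact convex set $\mathcal K\subset C([0,T];\mathcal P)$. By (2.3) it depends continuously on $\nu$, so Schauder's theorem gives a flow.

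Let $A$ and $\tilde A$ be the averaged generators belonging to $(\alpha,\mu)$ and $(\tilde\alpha,\tilde\mu)$. The difference $r=\tilde\mu-\mu$ solves $\partial_tr=\tilde A^*r+(\tilde A-A)^*\mu$, and
$$\|(\tilde A_t-A_t)^*\mu_t\|_{-2}\le C\|e(t,\cdot)\mu_t\|_0+C\|\mu_t\|_0\|r_t\|_{-1}.$$
Since $\int_0^T\|\mu_t\|_0^2dt\le C$, estimate (2.3) and Gronwall's lemma give (4.1). This also proves uniqueness.

(ii) The first claim follows from Itô's formula and (i). Along a minimizing sequence, we may assume that the flows converge in $\mathcal K$ and that the measures $m_t\,dt$ converge weakly. The coefficients are uniformly continuous, so (3.1) and the cost pass to the limit. Disintegrating the limit gives a minimizer.

It remains to approximate a given $\alpha$ by admissible controls. Mollifying $\alpha$ in $(t,x)$ gives continuous kernels which converge weakly to $\alpha(t,x,\cdot)$ for almost every $(t,x)$. By (4.1), their flows converge in $\mathcal R$, and so their costs converge. We may thus assume that $\alpha$ is continuous.

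At each time $t_i=iT/N$, draw an action from $\alpha(t_i,X_{t_i},\cdot)$ using a fresh uniform variable from $\mathcal F_0$, and keep it until $t_{i+1}$. This defines $u^N\in\mathcal U_{ad}$, with state $X^N$. Since $b$ and $\sigma$ are bounded, for every continuous $\chi$ we have
$$\sup_t\Big|\mathbb E\chi(t,X_t^N,u_t^N)-\mathbb E\int_U\chi(t,X_t^N,v)\,\alpha(t,X_t^N,dv)\Big|\to0.$$
Hence every limit point in $\mathcal K$ of the flows of $u^N$ solves (3.1). By uniqueness these flows converge to the flow of $\alpha$, and $J(u^N)\to J(\alpha)$. □

Now fix $\alpha^*$. The definition of $\mathcal B_t$ and the inclusion $H^s\subset C^2$ give
$$\|\mathcal B_t\psi\|_s\le C\|\mu_t^*\|_0\|\psi\|_2,\qquad\|\mathcal B_t\psi\|_s\le C\|\psi\|_s.\tag{4.2}$$

**Lemma 4.2** *The operator $\mathcal E:\mathcal R_0\to L^2(H^{-2})$ is an isomorphism. Consequently (3.2) has a unique solution $\varphi\in L^2(H^2)$.*

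*Proof* By (4.2), $\|\mathcal B_t^*r\|_{-2}\le C\|\mu_t^*\|_0\|r\|_{-1}$, so $\mathcal E$ is bounded. Solve $\partial_tr=\mathcal A^*r+(\mathcal B^*r+g)$ by Picard iteration. By (2.3), successive differences satisfy
$$\|r_t^{j+1}-r_t^j\|_{-1}^2\le C\int_0^t\|\mu_\tau^*\|_0^2\,\|r_\tau^j-r_\tau^{j-1}\|_{-1}^2\,d\tau .$$
The weight is integrable, so the iteration converges in $C([0,T];H^{-1})$, and then in $\mathcal R$. Gronwall's lemma gives uniqueness and the bound on the inverse. The last assertion follows because the right side of (3.2) is a bounded functional on $\mathcal R_0$. □

Let $\varrho$ be a signed or complex measure on $\mathbb T^d\times U$. We write $|\varrho|_0$ for the $L^2$ norm of the $x$-marginal of its total variation. Put
$$K_t(x,u;y)=\mathcal H'(t,x,\mu_t^*,u;y),\qquad K_t\varrho=\int K_t(x,u;\cdot)\,\varrho(dx,du).$$
Since $\|K_t(x,u;\cdot)\|_s\le C(1+|\nabla\varphi_t(x)|+|D^2\varphi_t(x)|)$, we have
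$$\|K_t\varrho\|_s\le C(1+\|\varphi_t\|_2)|\varrho|_0,\qquad\|\mathcal L_t^*\varrho\|_{-2}\le C|\varrho|_0.\tag{4.3}$$
We also write $\mathcal H_t=\mathcal H(t,\cdot,\mu_t^*,\cdot)$ and $\beta_t(\nu)=\langle1+|\nabla\varphi_t|+|D^2\varphi_t|,\nu\rangle$.

**Lemma 4.3** *Let $\alpha$ be a randomized feedback with associated $\mu$ and $m$, and let $r=\mu-\mu^*$. Then*
$$J(\alpha)-J(\alpha^*)=\int_0^T\Big[\langle\mathcal H_t,\mu_t(\alpha-\alpha^*)\rangle+\langle K_t(m_t-m_t^*),r_t\rangle\Big]dt+\mathrm{Rem},\tag{4.4}$$
*where, with $C$ independent of $\alpha$,*
$$|\mathrm{Rem}|\le C\int_0^T\beta_t(\mu_t)\|r_t\|_{-s}^2dt+C\|r_T\|_{-s}^2.$$

*Proof* Let $\mathcal L_t'[r]$ be the operator with coefficients $\langle b',r_t\rangle$ and $\langle a',r_t\rangle$. We have
$$\langle\mathcal A_t\psi,r_t\rangle=\langle\mathcal L_t\psi,r_t\alpha^*\rangle,\qquad\langle\mathcal B_t\psi,r_t\rangle=\langle\mathcal L_t'[r]\psi,m_t^*\rangle.$$
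Subtract the equations (3.1) for $\mu$ and $\mu^*$. For $\psi\in H^2$ this gives
$$\begin{aligned}\langle\psi,(\mathcal Er)_t\rangle={}&\langle\mathcal L_t\psi,\mu_t(\alpha-\alpha^*)\rangle+\langle\mathcal L_t'[r]\psi,m_t-m_t^*\rangle\\&+\big\langle\big(\mathcal L_t(\mu_t)-\mathcal L_t-\mathcal L_t'[r]\big)\psi,m_t\big\rangle.\end{aligned}\tag{4.5}$$
In the same way,
$$\begin{aligned}\langle f(\mu_t),m_t\rangle-\langle f(\mu_t^*),m_t^*\rangle={}&\langle F_t,r_t\rangle+\langle f(\mu_t^*),\mu_t(\alpha-\alpha^*)\rangle\\&+\big\langle\langle f',r_t\rangle,m_t-m_t^*\big\rangle+O(\|r_t\|_{-s}^2).\end{aligned}$$
Integrate this in time and expand $h$ by (2.1). Replace the terms in $F$ and $h'$ by means of (3.2), and use (4.5) with $\psi=\varphi_t$. This yields (4.4). The bound on the remainder follows from (2.1). □

Let $\Theta$ be the set of bounded real Borel functions $\theta(t,x,u)$ with $\int_U\theta(t,x,u)\,\alpha^*(t,x,du)=0$. Such a function redistributes mass among the actions already in use. The corresponding *variational equation* is
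$$\mathcal Er=\mathcal L^*(\theta m^*),\qquad r\in\mathcal R_0.\tag{4.6}$$
Put $\beta_t=\beta_t(\mu_t^*)$. This function is integrable on $[0,T]$, since $\varphi\in L^2(H^2)$ and $\mu^*\in L^2(L^2)$.

**Proposition 4.4** *Let $\alpha^*$ be optimal. Then (3.3) holds. Moreover, there is $C$ such that for every $\theta\in\Theta$ the solution of (4.6) satisfies*
$$\int_0^T\big\langle K_t(\theta m_t^*+r_t\alpha^*),r_t\big\rangle dt+C\int_0^T\beta_t\|r_t\|_{-s}^2dt+C\|r_T\|_{-s}^2\ge0.\tag{4.7}$$

*Proof* Let $\vartheta$ be a bounded signed kernel such that $\alpha^\epsilon=\alpha^*+\epsilon\vartheta$ is a probability kernel for small $\epsilon>0$. By (4.1), $r^\epsilon=\mu^\epsilon-\mu^*$ is $O(\epsilon)$ in $\mathcal R$. Also
$$m^\epsilon-m^*=\epsilon\mu^\epsilon\vartheta+r^\epsilon\alpha^*.$$
Then (4.5) and (2.1) show that $\mathcal Er^\epsilon=\epsilon\mathcal L^*(\mu^*\vartheta)+O(\epsilon^2)$ in $L^2(H^{-2})$. With $r=\mathcal E^{-1}\mathcal L^*(\mu^*\vartheta)$, it follows that
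$$\frac{r^\epsilon}{\epsilon}\to r\ \text{ in }\mathcal R,\qquad\int_0^T\Big|\frac{m_t^\epsilon-m_t^*}\epsilon-\mu_t^*\vartheta-r_t\alpha^*\Big|_0^2dt\to0.\tag{4.8}$$

First take $\vartheta=\alpha-\alpha^*$. Divide (4.4) by $\epsilon$ and use (4.3) and (4.8). We obtain
$$\int_0^T\langle\mathcal H_t,\mu_t^*(\alpha-\alpha^*)\rangle dt\ge0 .$$
Choose $\alpha=\delta_v$ on an arbitrary Borel set of $(t,x)$ and $\alpha=\alpha^*$ elsewhere, with $v$ in a countable dense subset of $U$. Since $\mathcal H$ is continuous in $u$, this proves (3.3).

Now let $\theta\in\Theta$. Redefine $\theta$ to be zero at those $(t,x)$ where (3.3) fails, which does not change $\theta m_t^*\,dt$. Take $\vartheta=\theta\alpha^*$. Wherever (3.3) holds, $\mathcal H_t(x,\cdot)$ is constant on $U^*(t,x)$. Hence $\int_U\mathcal H_t\,d\vartheta=0$ for every $(t,x)$, and the first term in (4.4) vanishes exactly. Divide (4.4) by $\epsilon^2$ and use (4.3) and (4.8). Since $\beta_t(\mu_t^\epsilon)\to\beta_t$ in $L^1(0,T)$, we obtain (4.7). □

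## 5 Main Estimates

In this section all spaces are complexified, and $\langle\cdot,\cdot\rangle$ remains bilinear. Fix $M<\infty$ and $\theta^1,\theta^2\in\Theta$ which vanish for $t$ outside
$$I_M=\{t:\beta_t+\|\mu_t^*\|_0\le M\}.$$
Put
$$\theta=\theta^1+i\theta^2,\qquad\ell_t=K_t(\theta m_t^*),\qquad g_t=\mathcal L_t^*(\theta m_t^*).$$
Then $\ell_t$ is bounded in $H^s$ and $g_t$ is bounded in $H^{-2}$.

Let $\omega=2\pi/T$ and $e_n(t)=e^{i\omega nt}$. For $n\ge1$, the response to the loop $e_n\theta$ is
$$r^n=\mathcal E^{-1}(e_ng).$$
Constants may now depend on $\theta$ and $M$.

**Lemma 5.1** *For all $w\in L^2(L^2)$ and $t,t'\in[0,T]$,*
$$\sum_{n\ge1}\Big|\int_0^T\langle w_\tau,r_\tau^n\rangle d\tau\Big|^2\le C\|w\|_{L^2(L^2)}^2,\tag{5.1}$$
$$\sum_{n\ge1}\|r_t^n-r_{t'}^n\|_{-s}^2\le C|t-t'|.\tag{5.2}$$
*In particular, $\|r^n\|_{L^2(L^2)}\le C$ and $\sum_n\|r_t^n\|_{-s}^2\le C$.*

*Proof* The map $c\mapsto\mathcal E^{-1}(cg)$ is bounded from $L^2(0,T;\mathbb C)$ to $\mathcal R$. By Bessel's inequality, every bounded linear functional $\Psi$ on $\mathcal R$ satisfies $\sum_n|\Psi(r^n)|^2\le C\|\Psi\|^2$. This gives (5.1).

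Let $(\psi_j)$ be a real orthonormal basis of $H^s$. The functional $r\mapsto\langle\psi_j,r_t-r_{t'}\rangle$ has norm at most $\|\psi_j\|_2|t-t'|^{1/2}$. Summing over $j$ gives (5.2), because $\sum_j\|\psi_j\|_2^2<\infty$. □

The next estimate controls all terms in which $r^n$ is tested against a rough function. Its proof uses the dyadic chaining of the Rademacher–Menshov inequality.

**Proposition 5.2** *Let $\mathbb H$ be a separable Hilbert space. Suppose that $y^n:[0,T]\to\mathbb H$ satisfy, for all $t,t'$,*
$$\sum_n\|y_t^n\|^2\le C,\qquad\sum_n\|y_t^n-y_{t'}^n\|^2\le C|t-t'|.\tag{5.3}$$
*Let $R_t:\mathbb H\to L^2$ be a measurable family of Hilbert–Schmidt operators with $\|R\|^2:=\int_0^T\|R_t\|_{HS}^2dt<\infty$. Then*
$$\Sigma_N(R):=\sum_{n=1}^N\Big|\int_0^T\langle R_ty_t^n,r_t^n\rangle dt\Big|=o(\log N).$$

*Proof* We first show that
$$\Sigma_N(R)\le C\|R\|\log N,\qquad N\ge2,\tag{5.4}$$
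with $C$ independent of $R$.

Let $I$ be an interval and $v^n\in\mathbb H$. Expand $v^n$ in an orthonormal basis $(\varepsilon_j)$ of $\mathbb H$. Apply the Cauchy–Schwarz inequality in $(n,j)$, and then (5.1) with $w=\mathbf 1_IR\varepsilon_j$. This gives
$$\sum_n\Big|\int_I\langle R_tv^n,r_t^n\rangle dt\Big|\le C\Big(\sum_n\|v^n\|^2\Big)^{1/2}\Big(\int_I\|R_t\|_{HS}^2dt\Big)^{1/2}.\tag{5.5}$$

Let $[t]_l$ be the left endpoint of the dyadic interval of length $T2^{-l}$ containing $t$. With $l_N=\lceil\log_2N\rceil$, write
$$y_t^n=y_0^n+\sum_{l=1}^{l_N}\big(y_{[t]_l}^n-y_{[t]_{l-1}}^n\big)+\big(y_t^n-y_{[t]_{l_N}}^n\big).$$
By (5.5), the term $y_0^n$ contributes at most $C\|R\|$ to $\Sigma_N(R)$.

On each dyadic interval $I$ of level $l$, the $l$-th difference is a constant vector $v^n$, and $\sum_n\|v^n\|^2\le C|I|$ by (5.3). By (5.5), level $l$ contributes at most
$$C\sum_I|I|^{1/2}\Big(\int_I\|R_t\|_{HS}^2dt\Big)^{1/2}\le C\|R\|.$$

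By the Cauchy–Schwarz inequality, the last term contributes at most
$$\Big(\int_0^T\|R_t\|_{HS}^2\sum_n\|y_t^n-y_{[t]_{l_N}}^n\|^2dt\Big)^{1/2}\Big(\sum_{n\le N}\|r^n\|_{L^2(L^2)}^2\Big)^{1/2}\le C\|R\|\,(2^{-l_N}N)^{1/2}\le C\|R\|.$$
This proves (5.4).

Next suppose that $R_ty=c(t)\,(y,\varepsilon_j)_{\mathbb H}\,\psi$, with $c$ bounded and $\psi$ a trigonometric polynomial. Then
$$|\langle R_ty_t^n,r_t^n\rangle|\le C\|y_t^n\|\,\|r_t^n\|_{-s}.$$
By (5.3) and Lemma 5.1, $\Sigma_N(R)$ is bounded in $N$. Such families span a dense subspace for the norm $\|R\|$. Since $\Sigma_N$ is a seminorm, (5.4) now gives $\Sigma_N(R)/\log N\to0$ for every $R$. □

The main term is computed with a version of Lukács' classical theorem on the jump of a Fourier series (see [21, Chapter II]).

**Lemma 5.3** *If $c\in C([0,T];\mathbb C)$, then*
$$\lim_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\int_0^Te^{-i\omega n\tau}c(\tau)\,d\tau=\frac{c(0)-c(T)}{i\omega}.$$

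*Proof* For $c\in C^1$, integration by parts shows that the $n$-th integral equals $(c(0)-c(T))/(i\omega n)$ plus a summable sequence. The general case follows by uniform approximation. Indeed,
$$\Big|\sum_{n\le N}e^{-i\omega n\tau}\Big|\le\min\{N,|\sin(\omega\tau/2)|^{-1}\},$$
and the right side has integral $O(\log N)$. □

**Proposition 5.4** *Let $\alpha^*$ be optimal. For $\theta^1,\theta^2$ as above,*
$$\int_0^T\!\!\iint\big[\gamma_t(x,u;y,v)-\gamma_t(y,v;x,u)\big]\theta^1(t,x,u)\,\theta^2(t,y,v)\,m_t^*(dx,du)\,m_t^*(dy,dv)\,dt=0.\tag{5.6}$$

*Proof* The real and imaginary parts of $e_n\theta$ belong to $\Theta$. The corresponding solutions of (4.6) are the real and imaginary parts of $r^n$. Adding the two inequalities (4.7), we get
$$\operatorname{Re}S_n+\operatorname{Re}S_n'+\epsilon_n\ge0,\tag{5.7}$$
where
$$S_n=\int_0^T\bar e_n\langle\bar\ell_t,r_t^n\rangle dt,\qquad S_n'=\int_0^T\big\langle K_t(r_t^n\alpha^*),\overline{r_t^n}\big\rangle dt,$$
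$$\epsilon_n=C\int_0^T\beta_t\|r_t^n\|_{-s}^2dt+C\|r_T^n\|_{-s}^2.$$
By Lemma 5.1, $\sum_n\epsilon_n<\infty$. The second order dependence on the law enters only through $\epsilon_n$, which is why $\partial_\mu^2$ is absent from the result.

*The term $S_n'$.* For $z\in H^{-s}$, define
$$(R_tz)(x)=\int_U\langle K_t(x,u;\cdot),z\rangle\,\alpha^*(t,x,du).$$
Then $S_n'=\int_0^T\langle R_t\overline{r_t^n},r_t^n\rangle dt$, and
$$\|R_t\|_{HS}^2=\int_{\mathbb T^d}\Big\|\int_UK_t(x,u;\cdot)\,\alpha^*(t,x,du)\Big\|_s^2dx\le C(1+\|\varphi_t\|_2^2).$$
Apply Proposition 5.2 with $\mathbb H=H^{-s}$ and $y^n=\overline{r^n}$. It gives $\sum_{n\le N}|S_n'|=o(\log N)$.

*The term $S_n$.* Put $y_t^n=\int_t^T\bar e_n(\tau)\,\bar\ell_\tau\,d\tau$. By Bessel's inequality, these functions satisfy (5.3) in $\mathbb H=H^s$. Since $y_T^n=0$ and $r_0^n=0$, integration by parts gives $S_n=\int_0^T\langle y_t^n,\partial_tr_t^n\rangle dt$. By the equation for $r^n$,
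$$S_n=\int_0^Te_n\langle y_t^n,g_t\rangle dt+\int_0^T\langle\mathcal A_ty_t^n,r_t^n\rangle dt+\int_0^T\langle\mathcal B_ty_t^n,r_t^n\rangle dt.\tag{5.8}$$

The third integral is absolutely summable in $n$, by (4.2), (5.3) and Lemma 5.1.

The operator $\mathcal A_t:H^s\to L^2$ factors through $H^2$, so its Hilbert–Schmidt norm is bounded. By Proposition 5.2, the second integral sums to $o(\log N)$.

The first integral equals $\int_0^Te^{-i\omega n\tau}c(\tau)\,d\tau$, where
$$c(\tau)=\int_0^{T-\tau}\langle\bar\ell_{t+\tau},g_t\rangle dt .$$
The function $c$ is continuous, by continuity of translations in $L^2$, and $c(T)=0$.

Sum (5.7) over $n\le N$, divide by $\log N$, and apply Lemma 5.3. We obtain
$$0\le\operatorname{Re}\frac{c(0)}{i\omega}=\frac1\omega\int_0^T\big(\langle\ell_t^1,g_t^2\rangle-\langle\ell_t^2,g_t^1\rangle\big)dt,$$
where $\ell^j$ and $g^j$ correspond to $\theta^j$. Exchanging $\theta^1$ and $\theta^2$ gives equality. Finally,
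$$\langle\ell_t^1,g_t^2\rangle=\langle\mathcal L_t\ell_t^1,\theta^2m_t^*\rangle=\iint\gamma_t(x,u;y,v)\,\theta^1(t,x,u)\,\theta^2(t,y,v)\,m_t^*(dx,du)\,m_t^*(dy,dv),$$
and (5.6) follows. □

## 6 Proofs of Theorems 3.3, 3.5 and 3.7

*Proof of Theorem 3.3* Part (i) is contained in Proposition 4.4. For (ii), put
$$Z_t(x,u;y,v)=\gamma_t(x,u;y,v)-\gamma_t(y,v;x,u).$$
This function is continuous in $(u,v)$. It is $m_t^*\otimes m_t^*$-integrable whenever $\beta_t<\infty$. Let $Z_t^\circ$ be obtained by centering $Z_t$ in $u$ with respect to $\alpha^*(t,x,\cdot)$, and in $v$ with respect to $\alpha^*(t,y,\cdot)$.

Let $\eta^1,\eta^2$ range over a countable dense subset of $C(\mathbb T^d\times U)$. For a Borel set $B\subset I_M$, apply (5.6) to
$$\theta^j(t,x,u)=\mathbf 1_B(t)\Big(\eta^j(x,u)-\int_U\eta^j(x,u')\,\alpha^*(t,x,du')\Big).$$
Since $B$ and $M$ are arbitrary, for almost every $t$ we obtain
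$$\iint Z_t^\circ\,(\eta^1\otimes\eta^2)\,dm_t^*\,dm_t^*=0\quad\text{for all }\eta^1,\eta^2 .$$
Thus $Z_t^\circ=0$ almost everywhere for $m_t^*\otimes m_t^*$. By continuity in $(u,v)$, it vanishes on $U^*(t,x)\times U^*(t,y)$ for $\mu_t^*\otimes\mu_t^*$-almost every $(x,y)$. Centering does not affect double increments, so those of $Z_t$ vanish as well. This is (3.4). □

*Proof of Theorem 3.5* The penalized problem satisfies Assumptions 3.1 and 3.2, and has the same $\varphi$ and $\Gamma$ at $\alpha^*$. So necessity follows from Theorem 3.3. For sufficiency we use a version of Goh's transformation.

Let $\mathcal D_t=\delta a\,\partial_x^2+\delta b\,\partial_x$. This is an elliptic operator of order one or two on the circle, and has index zero. Suppose that $\mathcal D_t\psi$ is constant. Evaluating at a maximum and at a minimum of $\psi$ shows that the constant is $0$. Then $\delta a\,\psi''+\delta b\,\psi'=0$ and $\psi'$ has a zero, so $\psi$ is constant.

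Hence $\psi\mapsto\mathcal D_t\psi+\int\psi\,dx$ is invertible. Its inverse $\mathcal G_t$ is bounded on every $H^j$, $j\ge0$, and depends smoothly on $t$. It satisfies
$$\mathcal G_t\mathcal D_t\psi=\psi-\int\psi\,dx,\qquad\mathcal D_t\mathcal G_t\mathcal D_t=\mathcal D_t.\tag{6.1}$$

Both actions are used almost everywhere, so (3.3) gives $\mathcal D_t\varphi_t=-\delta f$. By (6.1), $\partial_x\varphi$ and $\partial_x^2\varphi$ have smooth versions. Therefore $K$ is smooth and $\beta_t(\nu)\le C$ for all $\nu\in\mathcal P$. Moreover, $\mathcal H_t$ does not depend on $u$, so the first term in (4.4) vanishes for every $\alpha$.

Let $\delta K_t(x;y)=K_t(x,u_1;y)-K_t(x,u_0;y)$. Below, a superscript indicates the variable on which an operator acts. By (3.4) and continuity, the function
$$\Gamma_t(x,y)=\mathcal D_t^y\,\delta K_t(x;y)$$
is symmetric. So $Q_t=\mathcal G_t^x\mathcal G_t^y\Gamma_t$ is smooth and symmetric. By symmetry, $\Gamma_t(\cdot,y)$ lies in the range of $\mathcal D_t$, and (6.1) yields
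$$\mathcal D_t^xQ_t(x,y)=\mathcal G_t^y\Gamma_t(x,y)=\delta K_t(x;y)-\int\delta K_t(x;y')\,dy' .$$
Consequently there is a smooth function $Y_t(x,y)$, independent of $u$, such that
$$K_t(x,u;y)=\big(\mathcal L_tQ_t(\cdot,y)\big)(x,u)+Y_t(x,y)+\text{a function of }(t,x,u).$$

Let $\alpha$ be arbitrary. Put $r=\mu-\mu^*$ and $\psi_t(x)=\langle Q_t(x,\cdot),r_t\rangle$. Since $r_t$ has total mass zero and is the $x$-marginal of $m_t-m_t^*$,
$$\langle K_t(m_t-m_t^*),r_t\rangle=\langle\mathcal L_t\psi_t,m_t-m_t^*\rangle+\langle Y_t,r_t\otimes r_t\rangle .$$
The last term is $O(\|r_t\|_{-s}^2)$. Also $\|\psi_t\|_{C^2}\le C\|r_t\|_{-s}$. By (3.1) and the symmetry of $Q_t$,
$$\begin{aligned}\frac12\frac d{dt}\langle Q_t,r_t\otimes r_t\rangle&=\langle\psi_t,\partial_tr_t\rangle+O(\|r_t\|_{-s}^2)\\&=\langle\mathcal L_t\psi_t,m_t-m_t^*\rangle+O(\|r_t\|_{-s}^2).\end{aligned}$$
Inserting these identities into (4.4), we find
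$$|J(\alpha)-J(\alpha^*)|\le C\Big(\int_0^T\|r_t\|_{-s}^2dt+\|r_T\|_{-s}^2\Big),$$
with $C$ independent of $\alpha$. Thus $\alpha^*$ minimizes $J_\Lambda$ for all $\Lambda\ge C$. □

*Proof of Theorem 3.7* We use the following fact.

> (∗) If $Z\in C^1(\mathbb T^d\times\mathbb T^d)$ vanishes almost everywhere on $E\times E$, then $(\nabla_yZ)(x,x)=0$ for almost every $x\in E$.

Indeed, by continuity $Z(x,y)=0$ whenever $x$ and $y$ are density points of $E$. For such $x$, the function $Z(x,\cdot)$ vanishes on a set of density one at $x$, so its gradient there is zero.

Let $\alpha^*$ be optimal, and fix a time $t$ at which (3.3) and (3.4) hold. Let $E$ be the set of $x$ such that $\mu_t^*(x)>0$ and $U^*(t,x)$ has at least two points. We show that $E$ is Lebesgue null.

(a) The set $E$ is the finite union of the sets $\{x\in E:u,u'\in U^*(t,x)\}$, with $u\neq u'$. Since $\delta b$ and $\delta a$ do not depend on the law,
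$$\Gamma_t(x,u,u';y,u,u')=G(x,y),$$
where $G$ is evaluated at $\mu=\mu_t^*$. Apply (∗) to $Z(x,y)=G(x,y)-G(y,x)$. The hypothesis on $G$ shows that each of these sets is null.

(b) Here
$$\Gamma_t(x,u,u';y,v,v')=(-1)^j(u-u')(v-v')\,k^{(j)}(x-y),$$
with $j=1$ in the first case and $j=2$ in the second. So $k^{(j)}(x-y)-k^{(j)}(y-x)$ vanishes almost everywhere on $E\times E$. Its $y$-derivative on the diagonal is $-2k^{(j+1)}(0)\ne0$. By (∗), $E$ is null.

(c) Put $w=k*\mu_t^*$. For almost every $x\in E$ and $u\ne u'$ in $U^*(t,x)$, condition (3.3) gives
$$V(w(x))\,\partial_x\varphi_t(x)=-\frac{f_0(t,x,u)-f_0(t,x,u')}{u-u'}<0.$$
Hence $\chi=\partial_x\varphi_t\,V'(w)/V(w)$ is positive almost everywhere on $E$. In this case
$$\Gamma_t(x,u,u';y,v,v')=-(u-u')(v-v')\,V(w(x))\,V(w(y))\,\chi(x)\,k'(x-y).$$
Since $k'$ is odd, (3.4) becomes $(\chi(x)+\chi(y))\,k'(x-y)=0$. So $k'(x-y)$ vanishes almost everywhere on $E\times E$. As $k''(0)\neq0$, (∗) shows that $E$ is null.

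Thus every optimal randomized feedback is pure. By Proposition 4.1, this applies to $\alpha^{u^*}$ for every optimal $u^*\in\mathcal U_{ad}$, which gives $u_t^*=\hat u(t,X_t^*)$.

Proposition 4.1 also provides an optimal $\alpha^*$, which we may now take to be $\delta_{\hat u(t,x)}$ with $\hat u$ Borel. Consider
$$dX_t=b\big(t,X_t,\mu_t^*,\hat u(t,X_t)\big)dt+\sigma\big(t,X_t,\mu_t^*,\hat u(t,X_t)\big)dW_t,\qquad\mathbb P_{X_0}=\mu_0.$$
An equation with bounded Borel coefficients and uniformly nondegenerate diffusion has a weak solution [12, Section 2.6]. Its marginal laws solve the same linear Fokker–Planck equation as $\mu^*$, so they equal $\mu^*$ by Lemma 2.2(ii). Hence $X$ solves (1.1), with cost $J(\alpha^*)=\inf_{\mathcal U_{ad}}J$.

If $\sigma$ does not depend on the control, the diffusion coefficient above is also continuous, and Lipschitz in $x$. With a bounded Borel drift, the equation then has a strong solution by Veretennikov's theorem [20]. In that case $u_t^*=\hat u(t,X_t)$ belongs to $\mathcal U_{ad}$ and is optimal. □
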